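# A short proof that the integer network flow with fractional supplies problem is solvable in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding an integer flow, in a network with fractional supplies, that minimizes the flow cost plus a non-negatively weighted sum of the node imbalances. Hochbaum, Levin and Rao proved that this problem is solvable in polynomial time. We give a shorter proof with the same running time. Each penalty is represented by two uncapacitated links in series, and a single identity verifies the reduction. We also give short proofs of their two results on the variant that bounds the unweighted total imbalance: it is NP-hard, and it is polynomial when the number of fractional supplies is fixed.

*Keywords:* Network flow; Fractional supplies; Imbalance penalty; Bounded total imbalance

## 1. Introduction

We study integer flows in networks whose supplies need not be integers. The net outflow of a node may then be unable to equal its supply, and the absolute difference between the two is the *imbalance* of the node. Motivated by covariate balancing in observational studies, Hochbaum, Levin and Rao [2] defined two problems in this setting. The *fractional supplies* problem, FS-MCNF, adds a weighted sum of the imbalances to the flow cost. The *bounded imbalance* problem, BI-MCNF, puts a budget on their sum. The main theorem of [2], Theorem 2.2 there, is that FS-MCNF is solvable in polynomial time.

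The proof in [2] joins each node to a new root by three arcs, one of which has unit capacity and possibly negative cost. A given net flow can be divided among these arcs in different ways. Exchange arguments determine the division used by an optimal solution, and a case analysis then shows that the two objectives differ by a constant.

The theorem can also be derived from the theory of separable convex costs. One interpolates each penalty linearly between consecutive integers, checks that the result is convex, introduces a parallel arc for each linear piece, and shows that the pieces may be filled in order of slope. See Meyer [5] and [1, Chapter 14] for this technique, and [3,7] for general algorithms. The network of [2] is an instance of it, so this route moves the exchange argument into a general theorem.

Our contribution is a proof that does not need that argument. We put two links in series, so that the balance constraints alone determine their net flows. These net flows are consecutive integers, and their cost is exactly the penalty. There are no cases, no comparison of slopes and no additive constant, and no result on convex costs is used. For an input with $n$ nodes, our network has $n$ more nodes and $n$ more arcs than that of [2], which does not change the asymptotic running time.

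The ingredients are elementary and known. The root node is taken from [2], and the function that the two links represent is the interpolation just described. The addition of costs in series is classical (see [8]), and subdividing an arc by a node with a supply is familiar from the transformation that removes capacities [1, Section 2.4]. We are not aware of an earlier use of the series representation for FS-MCNF.

We rely on one algorithmic result. An instance of the *minimum cost network flow* problem (MCNF) is a directed graph with a supply at each node, and with a unit cost, a lower bound and an upper bound on each arc. Upper bounds may be infinite. A flow is *feasible* if it respects the bounds and satisfies the *balance constraint* of each node: outflow minus inflow equals supply. When the supplies sum to zero, any one balance constraint follows from the others by summation.

**Fact 1.1** ([1,6]). *For an MCNF instance with integer supplies and bounds and rational costs, one can find in polynomial time a feasible integer flow of minimum cost, or determine that the problem is infeasible or unbounded. With $N$ nodes, none of them isolated, and $M$ arcs, Orlin's algorithm does so in $O(M\log N\,(M+N\log N))$ arithmetic operations.*

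**Paper overview.** Section 2 contains the whole proof of the main theorem. Section 3 treats BI-MCNF. Subsection 3.1 proves NP-hardness, and Subsection 3.2 gives the algorithm for a fixed number of fractional supplies. These two subsections streamline the arguments of [2] and keep their underlying ideas.

**Notation.** The input is a directed graph $G=(V,A)$ with $n$ nodes and $m$ arcs, costs $c_{ij}$, bounds $l_{ij},u_{ij}$ and supplies $b(i)$. All data are rational, except that $u_{ij}=\infty$ is allowed. The supplies need not sum to zero. Since flows are integral, we round the lower bounds up and the upper bounds down. Let

$$X=\{x\in\mathbb Z^A:\ l\le x\le u\},\qquad y_i(x)=\sum_{j:(i,j)\in A}x_{ij}-\sum_{k:(k,i)\in A}x_{ki}.$$

We write $f_i=b(i)-\lfloor b(i)\rfloor$ and $z^+=\max\{z,0\}$.

## 2. A polynomial time algorithm for fractional supplies MCNF

Given penalties $w_i\ge 0$ for $i\in V$, problem FS-MCNF is

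$$\min_{x\in X}\ F(x),\qquad F(x)=\sum_{(i,j)\in A}c_{ij}x_{ij}+\sum_{i\in V}w_i\,|b(i)-y_i(x)|. \tag{2.1}$$

In [2] the absolute values are written with deficit and excess variables, according to the usual formula

$$|t|=\min\{d+e:\ d-e=t,\ \ d,e\ge0\}, \tag{2.2}$$

where the minimum is attained at $d=t^+$, $e=(-t)^+$.

A *link of price* $p\ge 0$ is a pair of opposite arcs, each with cost $p$, lower bound $0$ and infinite capacity. By (2.2), a link can carry any integer net flow $t$ with integer arc flows, and the least cost of doing so is $p|t|$.

We extend $G$ to an MCNF instance $G'$ with integer supplies (Fig. 1). The arcs of $G$ keep their costs and bounds. We add a root $r$, and for every $i\in V$ we do the following:

- give $i$ the supply $\lfloor b(i)\rfloor$, and add a node $i'$ with supply $1$;
- join $i$ to $i'$ by a link of price $w_i(1-f_i)$, and $i'$ to $r$ by a link of price $w_if_i$.

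The supply of $r$ is chosen so that the supplies sum to zero.

```
            price w_i(1 - f_i)           price w_i f_i
   ( i ) <----------------------> ( i' ) <-------------> ( r )
supply ⌊b(i)⌋                    supply 1
```

**Fig. 1.** The two links that join a node $i$ of $G$ to the common root.

**Lemma 2.1.** *Every $x\in X$ extends to a feasible integer flow in $G'$, and the least cost of such an extension is $F(x)$.*

**Proof.** Let $t_i=\lfloor b(i)\rfloor-y_i(x)$, which is an integer. The balance constraints of $i$ and $i'$ say exactly that the net flow from $i$ to $i'$ is $t_i$ and the net flow from $i'$ to $r$ is $t_i+1$. The constraint of $r$ follows from the others. Hence integer extensions exist, and the cheapest one pays $w_i\big((1-f_i)|t_i|+f_i|t_i+1|\big)$ on the two links of $i$. Consecutive integers never have opposite signs, so

$$(1-f_i)|t_i|+f_i|t_i+1|=\big|(1-f_i)t_i+f_i(t_i+1)\big|=|t_i+f_i|=|b(i)-y_i(x)|.$$

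Multiplying by $w_i$, summing over $i$ and adding the cost of $x$ gives $F(x)$. □

Every feasible integer flow in $G'$ is an extension of some $x\in X$, namely its restriction to $A$. By the lemma, the restriction of a minimum cost one minimizes $F$, and (2.1) is infeasible or unbounded exactly when the integer flow problem on $G'$ is.

The network $G'$ has $2n+1$ nodes and $m+4n$ arcs. It is built with $O(n+m)$ arithmetic and rounding operations. Isolated nodes of $G$ do not affect the choice of $x$ and can be discarded, so that $n\le 2m$. Fact 1.1 now gives the main theorem.

**Theorem 2.2.** *FS-MCNF, with arbitrary non-negative penalties, is solvable in polynomial time. After linear preprocessing it takes one MCNF computation, of $O(m\log n\,(m+n\log n))$ arithmetic operations.*

The introduction of [2] also mentions the option of forbidding imbalance at specified nodes. Such a node $i$ must have an integer supply, or the problem is infeasible. We then omit $i'$ and its two links, so that the balance constraint of $i$ in $G'$ is the required equation $y_i(x)=b(i)$. The proof is unchanged, with $X$ restricted by these equations.

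## 3. MCNF with bounded imbalance

Given a rational budget $B$, problem BI-MCNF is

$$\min\Big\{\sum_{(i,j)\in A}c_{ij}x_{ij}:\ \ x\in X,\ \ \|y(x)-b\|_1\le B\Big\}. \tag{3.1}$$

The formulation in [2] has zero lower bounds. Our hardness proof uses only such instances, and the algorithm allows general lower bounds.

### 3.1. NP-hardness of BI-MCNF

The subset-sum problem asks, for positive integers $a_1,\dots,a_k$ and $T$, whether $\sum_i a_ix_i=T$ for some $x\in\{0,1\}^k$. It is NP-complete [4]. As in [2], we encode the numbers in the costs and fractional demands of a star. We let the imbalance of the center take part in the encoding, which removes the intermediate problem with a cardinality constraint used there.

**Theorem 3.1.** *BI-MCNF is NP-hard, even on a star whose arcs have lower bound $0$ and upper bound $1$.*

**Proof.** Let $S=\sum_i a_i$ and $\beta_i=1-a_i/(2S)\in(0,1)$. The center has supply $0$, leaf $i$ has supply $-\beta_i$, and the arc from the center to leaf $i$ has cost $-a_i$. Denote the flow on this arc by $x_i\in\{0,1\}$. The center has imbalance $\sum_i x_i$, and leaf $i$ has imbalance $|x_i-\beta_i|=\beta_i+(1-2\beta_i)x_i$. The total imbalance is therefore

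$$\sum_i\beta_i+\sum_i 2(1-\beta_i)x_i=\sum_i\beta_i+\frac1S\sum_i a_ix_i .$$

Set $B=\sum_i\beta_i+T/S$. Then $x$ meets the budget if and only if $\sum_i a_ix_i\le T$, and it has cost at most $-T$ if and only if $\sum_i a_ix_i\ge T$. Thus the optimum is at most $-T$ exactly when the subset-sum instance has a solution. The construction takes polynomial time. □

### 3.2. Polynomially solvable cases of BI-MCNF

Let $\kappa$ be the number of nodes with non-integral supply. Following [2], we first solve the case $\kappa=0$ and then enumerate the roundings of the supplies.

#### 3.2.1. Integer supplies

Let $\sigma=\sum_i b(i)$. We do not assume that $\sigma=0$, since the rounded supplies used below need not sum to zero. From $|z|=2z^+-z$ and $\sum_i y_i(x)=0$ we obtain

$$\|y(x)-b\|_1=\sigma+2\sum_{i\in V}\big(y_i(x)-b(i)\big)^+.$$

For integer $b$ and $x\in X$, the budget constraint is thus equivalent to

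$$\sum_{i\in V}\big(y_i(x)-b(i)\big)^+\le K,\qquad\text{where } K=\lfloor (B-\sigma)/2\rfloor. \tag{3.2}$$

Add to $G$ a node $s$ with supply $K$ and a node $v$ with supply $-K-\sigma$. Add the arc $(s,v)$ and the arcs $(s,i)$ and $(i,v)$ for all $i\in V$, each with cost $0$, lower bound $0$ and infinite capacity. We claim that $x\in X$ extends to a feasible integer flow in this network if and only if (3.2) holds.

In any feasible extension, the balance constraint of $i$ forces at least $(y_i(x)-b(i))^+$ units onto $(s,i)$, while exactly $K$ units leave $s$. This gives (3.2). Conversely, suppose that (3.2) holds. Send $(y_i(x)-b(i))^+$ units on $(s,i)$, send $(b(i)-y_i(x))^+$ units on $(i,v)$, and send the rest of the supply of $s$ on $(s,v)$. All nodes other than $v$ are balanced, and hence so is $v$.

Since the new arcs have zero cost, one MCNF computation solves (3.1).

#### 3.2.2. Reducing general supplies to integer supplies

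Let $R$ be the set of the $2^\kappa$ vectors $\rho$ with $\rho_i\in\{\lfloor b(i)\rfloor,\lceil b(i)\rceil\}$ for all $i$. Every $y\in\mathbb Z^V$ satisfies

$$\|y-b\|_1=\min_{\rho\in R}\big(\|y-\rho\|_1+\|\rho-b\|_1\big).$$

Indeed, "$\le$" is the triangle inequality. Equality holds when each $b(i)$ is rounded toward $y_i$, because $\rho_i$ then lies between $b(i)$ and $y_i$.

Hence the feasible set of (3.1) is the union, over $\rho\in R$, of the feasible sets of the instances with supplies $\rho$ and budget $B-\|\rho-b\|_1$. These instances have the same objective as (3.1). Solving each by Subsection 3.2.1 and keeping the best outcome proves the following.

**Theorem 3.2.** *BI-MCNF with $\kappa$ non-integral supplies is solvable by $2^\kappa$ MCNF computations, each on a network with $n+2$ nodes, $m+2n+1$ arcs and integer supplies. In particular, it is solvable in polynomial time for fixed $\kappa$.*
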